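\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\dist}{{\rm dist}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Error bounds and exact penalties for low-rank correlation matrices
with entrywise constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
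We study optimization over the $n\times n$ correlation matrices of rank at most $\kappa$
whose entries on the edges of a graph $G$ are prescribed or bounded. Gao and Sun treat this
problem by penalizing the sum of the $n-\kappa$ smallest eigenvalues, and Bi and Pan proved
that the penalty is exact when $G$ has no edges. We show that it is not exact in general:
it fails for a least squares objective whenever $3\le\kappa\le n-2$, and for no other rank.
We then identify the patterns that are safe. The penalty is exact for all bounds, all ranks
and all smooth objectives if and only if every block of $G$ is outerplanar, $K_4$, $K_{2,m}$
or $K_{1,1,m}$. We also determine, for each rank, the graphs on which all feasible prescribed
values admit a Lipschitzian type error bound, provided that $\kappa-2$ variables are
unconstrained. They are all graphs for $\kappa\le2$, the graphs whose bipartite contractions
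are forests for $\kappa=3$, and the chordal graphs for $\kappa\ge4$. Recognizing the class
for $\kappa=3$ is coNP-complete. No constraint qualification is assumed.

\medskip\noindent
{\bf AMS Subject Classifications (2020): 90C26, 90C22, 15A83, 05C83}
\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n$, with the trace
inner product and the Frobenius norm, and let $\mathbb{S}^n_+$ be its positive semidefinite
cone. Given a simple graph $G=(N,E)$ on $N=\{1,\ldots,n\}$ and numbers
$-1\le a_{ij}\le b_{ij}\le1$ for $ij\in E$, put
\begin{equation}\label{Omega}
 \Omega:=\big\{X\in\mathbb{S}^n_+\ |\ X_{ii}=1\ \ (i\in N),\ \
 a_{ij}\le X_{ij}\le b_{ij}\ \ (ij\in E)\big\}.
\end{equation}
We call the data \emph{prescribed} if $a_{ij}=b_{ij}$ on every edge. For a positive integer
$\kappa$ and a continuous function $f$, we study the problem
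\begin{equation}\label{prob}
 \min\big\{f(X)\ |\ X\in\F\big\},\qquad
 \F:=\{X\in\Omega\ |\ {\rm rank}(X)\le\kappa\},
\end{equation}
together with its penalty problem
\begin{equation}\label{penalty}
 \min\big\{f(X)+\rho\,\tau(X)\ |\ X\in\Omega\big\},\qquad
 \tau(X):=\sum_{i=\kappa+1}^n\lambda_i(X).
\end{equation}
The data are \emph{feasible} if $\F\ne\emptyset$. The penalty is \emph{exact} if
\eqref{prob} and \eqref{penalty} have the same global solutions for all sufficiently large
$\rho$.

\medskip

With a weighted least squares objective, \eqref{prob} is the calibration model of Gao and
Sun \cite{GS}. They solve it through \eqref{penalty}, whose exactness was left open. Bi and
Pan \cite{BP} showed that exactness for Lipschitz continuous $f$ follows from the error bound
\begin{equation}\label{EB}
 \dist(X,\F)\le c\,\tau(X)\qquad{\rm for\ all}\ X\in\Omega,
\end{equation}
that \eqref{EB} amounts to the calmness of a multifunction, and that it holds when
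$E=\emptyset$. This settles the model without entrywise constraints. Their proof rescales a
truncated eigenvalue decomposition, an operation that does not respect off-diagonal
constraints. Qian, Pan and Liu \cite{QPL} later derived \eqref{EB} from constraint
qualifications on normal cones and verified these for further sets.

\medskip

The influence of $G$ on the convex set $\Omega$ is much better understood. Chordality governs
the existence of completions \cite{GJSW} and singularity degree one \cite{DPW,Tan}, while
excluded minors govern the existence of low-rank completions \cite{LV}. Closest to our
subject is the theorem of Qi \cite{Qi} that $G$ is chordal if and only if constraint
nondegeneracy holds at all completions of all partial positive definite matrices; see
\cite{ST} for a recent algebraic counterpart. Together with the implicit function theorem,
it gives \eqref{EB} for prescribed data on a chordal graph with nonsingular clique
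submatrices. As far as we know, the patterns that guarantee \eqref{EB} or exactness have not
been determined.

\medskip

In this paper we obtain three results. First, Theorem \ref{main1} determines for each
$\kappa$ the graphs with $\kappa-2$ or more isolated vertices on which \eqref{EB} holds for
all feasible prescribed data. The answer changes at $\kappa=3$ and at $\kappa=4$, and is
constant afterwards. Second, Theorem \ref{main2} determines the graphs on which the penalty
is exact for all feasible bounds, all ranks and all smooth objectives. This class has exactly
two excluded minors, and it contains many graphs on which \eqref{EB} can fail. Third,
Corollary \ref{main3} answers the exactness question for the model of Gao and Sun in terms
of $n$ and $\kappa$ alone. The answer is negative in general, and the smallest counterexample
has $n=5$ and $\kappa=3$.

\medskip

We end the section with notation.
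\begin{itemize}
\item Eigenvalues are ordered as $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$. The symbol
$\|\cdot\|$ is the Euclidean or Frobenius norm, $e_1,e_2,\ldots$ are standard basis vectors,
and $u_i,v_i$ are the rows of matrices $U,V$, written as vectors. All random vectors take
finitely many values.

\item A \emph{contraction} of $G$ is obtained by contracting edges and merging parallel
edges, with no deletions. A \emph{minor} is a contraction of a subgraph. The \emph{blocks}
of $G$ are its maximal $2$-connected subgraphs, its bridges and its isolated vertices.

\item $G$ is a \emph{clique sum} of two induced subgraphs if it is their union and their
common vertices form a clique, possibly empty. A graph is \emph{chordal} if it has no induced
cycle of length at least four. Every chordal graph is built from complete graphs by clique
sums \cite{Dirac}.

\item $K_{1,1,m}$ is $K_{2,m}$ with an edge added inside the class of size two. The graph
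$K_{2,3}^+$ is $K_{2,3}$ with one edge added inside the class of size three; it is also $K_4$
with one edge subdivided. The graph $K_{2,3}^\circ$ is $K_{2,3}$ with one edge subdivided.
\end{itemize}

\section{Lipschitzian type error bounds}\label{sec2}

Define the following classes of graphs:
\[
 \G_\kappa:=\left\{\begin{array}{ll}
 \mbox{all graphs} & \mbox{if }\kappa\le2,\\
 \mbox{the graphs all of whose bipartite contractions are forests} & \mbox{if }\kappa=3,\\
 \mbox{the chordal graphs} & \mbox{if }\kappa\ge4.
 \end{array}\right.
\]
Contractions of chordal graphs are chordal, so $\G_4\subseteq\G_3$. Write
$E_0:=\{ij\in E\ |\ a_{ij}=b_{ij}\}$.

\begin{theorem}\label{main1}
{\bf (a)} Suppose that the data are feasible and that $(N,J)\in\G_\kappa$ whenever
$E_0\subseteq J\subseteq E$. Then \eqref{EB} holds for some $c>0$. In particular, it holds
for all feasible prescribed data on a graph $G\in\G_\kappa$.

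\smallskip\noindent
{\bf (b)} Suppose that $G\notin\G_\kappa$ and that $G$ has at least $\kappa-2$ isolated
vertices. Then there are feasible prescribed data with values in $\{0,1\}$, a constant
$c>0$ and matrices $X_t\in\Omega$ such that
\[
 \tau(X_t)=O(t^2)\quad{\rm and}\quad\dist(X_t,\F)\ge c\,t
 \qquad\mbox{for all small }t>0.
\]
Thus \eqref{EB} fails, even with $\tau(X)^\theta$ in place of $\tau(X)$ for any
$\theta>1/2$.
\end{theorem}

Subsection \ref{sub21} develops the tools and Subsection \ref{sub22} proves the theorem.
Subsection \ref{sub23} proves a weaker bound for two families of nonchordal graphs, which is
needed in Section \ref{sec3}.

\subsection{Error bounds for the factors}\label{sub21}

It is convenient to work with factors $U\in\R^{n\times\kappa}$. Put
\[
 \Sigma:=\{(U,X)\ |\ X\in\Omega,\ UU^\T\preceq X\},\qquad
 \V:=\{V\ |\ VV^\T\in\Omega\},\qquad \eps(U):=n-\|U\|^2 .
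\]
The set $\Sigma$ is compact, and it is convex by the Schur complement lemma. The function
$\eps$ is concave and Lipschitz continuous on $\Sigma$, where it equals
${\rm tr}(X-UU^\T)$. Hence
\begin{equation}\label{close}
 \|X-UU^\T\|\le\eps(U)\qquad{\rm for\ all}\ (U,X)\in\Sigma .
\end{equation}
We consider two properties of $\Omega$, each asserting that a constant $c$ exists:
\[
\begin{array}{lll}
 {\rm (L)} & \dist(U,\V)\le c\,\eps(U) & {\rm for\ all}\ (U,X)\in\Sigma,\\[2pt]
 {\rm (H)} & \dist(U,\conv\,\V)\le c\,\eps(U) & {\rm for\ all}\ (U,X)\in\Sigma.
\end{array}
\]
By convention, (L), (H) and \eqref{EB} hold for infeasible data, so in proving them we assume
feasibility. Property (H) is an approximate form of the convex hull exactness of semidefinite
relaxations studied in \cite{WK}.

Clearly (L) implies (H). It also implies \eqref{EB}. Indeed, given $X\in\Omega$, let $UU^\T$
be the part of $X$ belonging to its $\kappa$ largest eigenvalues. Then $(U,X)\in\Sigma$ and
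$\eps(U)=\tau(X)$, and every $V\in\V$ satisfies
$\|X-VV^\T\|\le\tau(X)+2\sqrt n\,\|U-V\|$.

Both properties are local. Outside a neighborhood of the compact set $\V$, the function
$\eps$ has a positive lower bound on $\Sigma$. So it suffices to verify them for $U$ near
each point $\overline U\in\V$. We write $\eps=\eps(U)$, and the constants in $O(\cdot)$ never
depend on $(U,X)$.

\medskip

Call a bounded random vector $\xi$ a \emph{rounding} of $x$ if
\[
 \|\Ex\xi-x\|+\Ex\|\xi-x\|^2=O(\eps).
\]
Since $\|V\|^2=n$ on $\V$, a random $V\in\V$ satisfies
$\Ex\|V-U\|^2=\eps-2\langle U,\Ex V-U\rangle$. Therefore (H) says that $U$ has a rounding
with values in $\V$, and (L) says that it has a deterministic one. A rounding of $x$ is a
rounding of any $x+O(\eps)$, and a pair of roundings is a rounding of the pair. We also use
two standard facts.
\begin{description}
\item[(R1)] Let $\xi$ be a rounding of $x$. Let $\Psi$ and its first two derivatives be
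bounded on a ball of fixed radius about $x$. If a bounded random vector $\zeta$ equals
$\Psi(\xi)$ whenever $\xi$ lies in that ball, then $\zeta$ is a rounding of $\Psi(x)$.
This holds because $\zeta=\Psi(x)+\Psi'(x)(\xi-x)+O(\|\xi-x\|^2)$, both inside and outside
the ball.

\item[(R2)] Let $z$ lie in a nonzero Euclidean space, and let $r\ge0$ satisfy
$0\le r^2-\|z\|^2=O(\eps)$. Then $z$ has a rounding of constant norm $r$. Indeed, write
$z=\|z\|w$ with $\|w\|=1$, and give the two values $\pm rw$ the probabilities that make the
mean equal to $z$. The variance is $r^2-\|z\|^2$.
\end{description}

The first lemma reduces bounds to prescribed values. An \emph{active system} of $\Omega$
consists of a graph $(N,J)$ with $E_0\subseteq J\subseteq E$ and, on each edge $ij\in J$, a
prescribed value taken from $\{a_{ij},b_{ij}\}$. There are finitely many active systems.

\begin{lemma}\label{active}
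If one of the properties {\rm (L)}, {\rm (H)}, \eqref{EB} holds for every active system of
$\Omega$, then it holds for $\Omega$.
\end{lemma}
\begin{proof}
We treat (L) and (H) together. Call an edge active at $X$ if $X_{ij}\in\{a_{ij},b_{ij}\}$.
We prove by induction on $k$ that the required inequality holds, with a constant depending on
$k$, at all $(U,X)\in\Sigma$ with at most $k$ inactive edges. For $k=-1$ there is nothing to
prove.

Let $(U,X)$ have $k$ inactive edges and let $J$ be its set of active edges. Write $\Sigma_J$
and $\V_J$ for the sets attached to the active system with values $X_{ij}$, $ij\in J$.
If $\V_J=\emptyset$, then $\eps$ has a positive lower bound on $\Sigma_J$ and the inequality
is trivial. Otherwise take a rounding $V\in\V_J$ of $U$, deterministic in the case of (L),
and set
\[
 (U_1,X_1):=\Ex\,(V,VV^\T)\in\Sigma_J .
\]
Every point $(U',X')$ of the segment from $(U,X)$ to $(U_1,X_1)$ lies in $\Sigma_J$ and
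satisfies $U'=U+O(\eps)$ and $\eps(U')=O(\eps)$. If a new edge becomes active on this
segment, the first point where this happens lies in $\Sigma$, and we apply the induction
hypothesis there. If not, then $(U_1,X_1)\in\Sigma$. For (L) this means that $V\in\V$, and
we are done.

For (H), let $Q:=\conv\{(W,WW^\T)\ |\ W\in\V_J\}$. The point $(U_1,X_1)$ is a convex
combination of extreme points of the compact convex set $Q\cap\Sigma$. If an edge outside $J$
is active at such an extreme point, the induction hypothesis applies to it. Otherwise $Q$ and
$Q\cap\Sigma$ coincide near that point, so it is extreme in $Q$ and equals $(W,WW^\T)$ with
$W\in\V$. Thus the inequality in (H) holds at all extreme points with a common constant. Its
left side is convex and its right side is concave, so it holds at $U_1$. This gives
$\dist(U,\conv\,\V)=O(\eps)$.

For \eqref{EB}, repeat the argument for (L) with $X$ and $\tau$ in place of $(U,X)$ and
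$\eps$. The segment now joins $X$ to a nearest matrix of rank at most $\kappa$ in the active
system.
\end{proof}

The second lemma lists the operations from which we build larger patterns.

\begin{lemma}\label{ops}
Let the data be prescribed.
\begin{description}
\item[(a)] If $\Omega$ is a single point, for instance if $G$ is complete, then {\rm (L)}
holds.
\item[(b)] If $G$ is a clique sum of $G_1$ and $G_2$, and the restrictions of the data to
both have {\rm (L)}, then {\rm (L)} holds. The same is true of {\rm (H)}.
\item[(c)] If $\Omega\subseteq\Omega'$, where $\Omega'$ has {\rm (L)} and contains only
finitely many matrices of rank at most $\kappa$, then $\Omega$ has {\rm (L)}.
\item[(d)] In proving {\rm (L)} or {\rm (H)}, one may assume that $|a_{ij}|<1$ on every edge,
after replacing $G$ by a contraction.
\end{description}
\end{lemma}
\begin{proof}
(a) Let $\Omega=\{BB^\T\}$, where $B$ has full column rank. If $(U,X)\in\Sigma$, then
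$UU^\T\preceq BB^\T$ gives $U=BK$ for some $K$, and \eqref{close} gives $KK^\T=I+O(\eps)$.
For small $\eps$, the matrix $V=B(KK^\T)^{-1/2}K$ lies in $\V$ and equals $U+O(\eps)$.

\medskip\noindent
(b) Let $U^1,U^2$ consist of the rows of $U$ indexed by $G_1,G_2$, and let $V^1,V^2$ be
roundings of them that satisfy the respective constraints. Let $S$ be the common clique. If
$S$ is empty, we put $V^1$ and $V^2$ together. Otherwise write the prescribed submatrix on
$S$ as $BB^\T$ with $B$ of full column rank. As in (a), the rows indexed by $S$ satisfy
\[
 U_S=BK,\quad KK^\T=I+O(\eps),\qquad V^j_S=BK_j,\quad K_jK_j^\T=I\quad(j=1,2),
\]
and $K_1,K_2$ are roundings of $K$. Consider
\[
 M:=K_2^\T K_1+(I-K_2^\T K_2)(I-K_1^\T K_1).
\]
Substituting $K$ for $K_1$ and $K_2$ gives $I-K^\T(I-KK^\T)K=I+O(\eps)$. By (R1), $M$ is a
rounding of $I$. Direct multiplication shows that $K_2M=K_1$ and $K_1M^\T M=K_1$. Hence, when
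$\|M-I\|\le1/2$, the orthogonal matrix $R:=M(M^\T M)^{-1/2}$ satisfies $K_2R=K_1$. In the
remaining case let $R$ be any orthogonal matrix with $K_2R=K_1$.

By (R1), $R$ is a rounding of $I$, and so $V^2R$ is a rounding of $U^2$. It satisfies the
constraints of $G_2$ and agrees with $V^1$ on $S$. Thus $V^1$ and $V^2R$ form a rounding of
$U$ in $\V$, which is deterministic if $V^1$ and $V^2$ are.

\medskip\noindent
(c) By (L) for $\Omega'$, there is $V=U+O(\eps)$ with $VV^\T\in\Omega'$. Then
$VV^\T=X+O(\eps)$ with $X\in\Omega$. The matrix $VV^\T$ belongs to a fixed finite set, and
the members of that set outside $\Omega$ have positive distance from $\Omega$. So $V\in\V$
when $\eps$ is small.

\medskip\noindent
(d) Let $a_{ij}=s\in\{-1,1\}$. Every $(U,X)\in\Sigma$ has $X(e_j-se_i)=0$, and hence
$u_j=su_i$. Eliminating the index $j$ gives prescribed data on $G/ij$; parallel edges receive
equal values because $\Omega\ne\emptyset$. This elimination is a linear bijection between the
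two sets $\Sigma$ and between the two sets $\V$. It changes distances and $\eps$ by bounded
factors. We repeat it until no such edge remains.
\end{proof}

\subsection{Proof of the classification}\label{sub22}

\noindent{\bf Proof of Theorem \ref{main1}:}
(a) By Lemma \ref{active}, it suffices to prove (L) for feasible prescribed data on a graph
$G\in\G_\kappa$. For $\kappa\ge4$ this follows from Lemma \ref{ops}(a) and (b).

Let $\kappa\le3$. The class $\G_\kappa$ is closed under contraction, so by Lemma \ref{ops}(d)
we may assume that $|a_{ij}|<1$ on every edge. If $\kappa=1$, feasibility now forces
$E=\emptyset$, and $G$ is chordal. If $\kappa\in\{2,3\}$, Lemma \ref{ops}(a) and (b) reduce
the claim to a block $B$ with at least three vertices. We show that the vertices of $B$ have
an ordering with the following property:
\begin{equation}\label{order}
\begin{array}{l}
\mbox{the first $\kappa-1$ vertices form a clique, and each later vertex is}\\
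\mbox{adjacent to all members of some clique of $\kappa-1$ earlier vertices.}
\end{array}
\end{equation}
For $\kappa=2$ this holds because $B$ is connected.

For $\kappa=3$, we first check that the neighbors of any vertex $v$ of $B$ induce a connected
subgraph of $B$. Contracting all edges outside $B$ leaves $B$ and some isolated vertices.
Next contract each component of the subgraph induced by the neighbors of $v$, and each
component of the subgraph induced by the remaining vertices of $B-v$. The result is
bipartite, with the neighbors of $v$ forming one class. If this class had two vertices, they
would be joined by a path avoiding $v$, since $B-v$ is connected. We would then have a cycle,
contrary to $G\in\G_3$.

Now start the ordering with the ends of an edge. Suppose that a connected proper subset $S$
with $|S|\ge2$ has been ordered. Some $v\in S$ has neighbors both inside and outside $S$.
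Its neighbors induce a connected subgraph, so two of them, $x\in S$ and $y\notin S$, are
adjacent. We append $y$, which is adjacent to both ends of the edge $vx$. This proves
\eqref{order}.

Let $B_j$ be the subgraph induced by the first $j$ vertices. We claim that the data on $B_j$
have (L) and admit only finitely many matrices of rank at most $\kappa$. This is clear for
$j=\kappa-1$. Suppose it holds for $j$. Form $B'$ from $B_j$ by joining the next vertex only
to the clique supplied by \eqref{order}. By Lemma \ref{ops}(a) and (b), the data on $B'$ have
(L). The $\kappa-1\le2$ Gram vectors of that clique are linearly independent, because no
prescribed value is $\pm1$. Once the earlier vectors are placed in $\R^\kappa$, there are
thus at most two positions for the new unit vector. So $B'$ admits finitely many matrices of
rank at most $\kappa$. Since $B'$ is a spanning subgraph of $B_{j+1}$, Lemma \ref{ops}(c)
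completes the induction.

\medskip\noindent
(b) Here $\kappa\ge3$. We claim that $G$ has a contraction $H$, with a proper coloring $\chi$
by colors from $\{1,\ldots,\kappa-1\}$, in which some cycle $c_1c_2\cdots c_{2m}$, $m\ge2$,
is colored $1,2,1,2,\ldots$. For $\kappa=3$ this is the definition of $\G_3$. For
$\kappa\ge4$, take an induced cycle of length at least four and contract it to a $4$-cycle.
Then contract each component of the rest of $G$ to a single vertex, and give these vertices
the color $3$.

Prescribe the value $1$ on the edges of $G$ whose ends are merged in $H$, and $0$ on all other
edges. Merged vertices then have equal Gram vectors, so we index Gram vectors by the vertices
of $H$. Working in $\R^{\kappa+1}$, assign $e_3,\ldots,e_\kappa$ to $\kappa-2$ of the isolated
vertices, put
\[
 x_{c_1}=\frac{e_1+te_\kappa+te_{\kappa+1}}{\sqrt{1+2t^2}},\qquad
 x_{c_2}=\frac{e_2+te_\kappa-te_{\kappa+1}}{\sqrt{1+2t^2}},
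\]
and put $x_v=e_{\chi(v)}$ for every other vertex $v$. Adjacent vertices of $H$ receive
orthogonal vectors. Hence the resulting Gram matrix $X_t$ lies in $\Omega$, and $X_0\in\F$.
Deleting the last coordinate changes $X_t$ by $O(t^2)$ and leaves rank at most $\kappa$, so
$\tau(X_t)=O(t^2)$.

Suppose that $Y_t\in\F$ and $Y_t=X_t+o(t)$ along a sequence $t\downarrow0$. The submatrix of
$Y_t$ on $c_3$, $c_4$ and the chosen isolated vertices is $I_\kappa+o(t)$. We can therefore
choose Gram vectors $y_v\in\R^\kappa$ of $Y_t$ so that these $\kappa$ vertices receive
$e_1,\ldots,e_\kappa$ up to $o(t)$. Taking inner products with them shows that each $y_v$
agrees with the first $\kappa$ coordinates of $x_v$ up to $o(t)$. Thus
$z_j:=y_{c_j}-e_{\chi(c_j)}$ equals $te_\kappa+o(t)$ for $j=1,2$, and is $o(t)$ for $j\ge3$.
With indices taken modulo $2m$, the constraints give
\[
 0=\sum_{j=1}^{2m}(-1)^{j+1}\langle y_{c_j},y_{c_{j+1}}\rangle
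  =\sum_{j=1}^{2m}(-1)^{j+1}\langle z_j,z_{j+1}\rangle=t^2+o(t^2).
\]
The terms linear in $z_j$ cancel because $c_{j-1}$ and $c_{j+1}$ have the same color. This
contradiction proves (b).\hfill$\Box$

\begin{remark}\label{rem21}
\rm {\bf (a)} Let $\kappa\ge3$ and let $G$ have at least $\kappa-2$ isolated vertices. Then
\eqref{EB} holds for all feasible \emph{bounds} if and only if $G$ has no cycle of length four
or more. If there is no such cycle, all subgraphs are chordal. If there is one, put the bounds
$[-1,1]$ on all edges outside it and apply Theorem \ref{main1}(b) to what remains.

\medskip\noindent
{\bf (b)} The class $\G_3$ contains every graph with a vertex adjacent to all others, because
a bipartite contraction of such a graph is a star. In particular it contains the wheels.
Deciding membership in $\G_3$ is coNP-complete. A bipartite contraction with a cycle certifies
nonmembership. For hardness we use the theorem of Martin and Paulusma \cite{MP}: it is
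NP-complete to decide whether the vertices of a connected graph can be split into two sets
that both induce disconnected subgraphs. The link with contractions is known in that
literature, and it runs as follows.

If two vertices $u,v$ are at distance at least three, then $u$ together with the neighbors of
$v$ is one side of such a split. So the problem remains NP-complete for graphs of diameter at
most two. Contracting the components of both sides shows that a split exists exactly when some
contraction is bipartite with at least two vertices in each class. For diameter at most two,
every bipartite contraction is complete bipartite. The condition then says that it contains a
cycle.

\medskip\noindent
{\bf (c)} For fixed $G$, $E_0$ and $\kappa$, the data violating \eqref{EB} form a null set.
By Sard's theorem, for almost all data every active system is a regular value of the map
$V\mapsto(\langle v_i,v_j\rangle)_{ij\in J}$ on the product of unit spheres. Property (L) then
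follows from \eqref{close}, the implicit function theorem and Lemma \ref{active}. The null set
does contain natural data, such as the zeros and ones used above.
\end{remark}

Some assumption like the one on isolated vertices is needed in Theorem \ref{main1}(b), as the
next result shows.

\begin{proposition}\label{corank}
If $\kappa\ge n-1$, then \eqref{EB} holds for every graph and all feasible bounds.
\end{proposition}
\begin{proof}
We may assume that $\kappa=n-1$ and, by Lemma \ref{active}, that the data are prescribed. If
$\Omega$ contains no positive definite matrix, then $\Omega=\F$. Otherwise fix a positive
definite $X_0\in\Omega$. Every $X\in\Omega$ can be written as $(1-s)Y+sX_0$ with $Y\in\F$ and
$s\in[0,1]$. Indeed, for $X\ne X_0$, the last point of $\Omega$ on the ray from $X_0$ through
$X$ is singular. Then $\tau(X)=\lambda_n(X)\ge s\lambda_n(X_0)$, while $\|X-Y\|\le2ns$.
\end{proof}

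\subsection{Error bounds to the convex hull}\label{sub23}

By Theorem \ref{main1}(b) and Lemma \ref{ops}(b), property (L) can fail for $\kappa\ge3$ on
cycles of length at least four and on $K_{2,m}$, $m\ge2$. We show that (H) holds on both
families.

\medskip

{\bf (1) Cycles.} The set $\V$ is here a space of spherical polygons. Its singular points are
known to be quadratic cones located at the planar polygons \cite{KM}, and the matrix $S$ below
is a stress matrix in the sense of rigidity theory \cite{Con}. We derive what we need.

\begin{proposition}\label{cycle}
Let $\kappa\ge3$, let $G$ be the cycle $1,2,\ldots,n$ with $n\ge4$, and let the data be
prescribed with $|a_{ij}|<1$. Then {\rm (H)} holds.
\end{proposition}
\begin{proof}
Indices are taken modulo $n$, and $a_i:=a_{i,i+1}$. Fix $\overline U\in\V$. Any two
consecutive rows of $\overline U$ are linearly independent.

\medskip\noindent
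{\bf Case 1:} ${\rm rank}(\overline U)\ge3$. A linear relation among the gradients of the
equations defining $\V$ is a symmetric matrix $S$, supported on the diagonal and the edges,
such that
\[
 S_{i,i-1}\overline u_{i-1}+S_{ii}\overline u_i+S_{i,i+1}\overline u_{i+1}=0
 \qquad{\rm for\ all}\ i.
\]
If no $S_{i,i+1}$ vanished, each row would lie in the span of the two preceding ones, and the
rank would be two. If $S_{i,i-1}=0$, then $S_{ii}=S_{i,i+1}=0$, and continuing around the
cycle gives $S=0$. So the gradients are independent. By \eqref{close} and the implicit
function theorem, $\dist(U,\V)=O(\eps)$ for $U$ near $\overline U$.

\medskip\noindent
{\bf Case 2:} ${\rm rank}(\overline U)=2$. Everything is invariant under orthogonal maps of
$\R^\kappa$, so we may assume that
$\overline u_i=(\cos\overline\theta_i,\sin\overline\theta_i,0)\in\R^2\times\R^{\kappa-2}$.
Put $\overline\phi_i:=\overline\theta_{i+1}-\overline\theta_i$. Then
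$\cos\overline\phi_i=a_i$, $\sin\overline\phi_i\ne0$ and $\sum_i\overline\phi_i=0$. For a
small matrix $Y$ with rows $y_i\in\R^{\kappa-2}$, define smooth functions $\phi_i(Y)$ by
\[
 \cos\phi_i(Y)=\frac{a_i-\langle y_i,y_{i+1}\rangle}
 {\sqrt{(1-\|y_i\|^2)(1-\|y_{i+1}\|^2)}},\qquad\phi_i(0)=\overline\phi_i ,
\]
and put $g(Y):=\sum_i\phi_i(Y)$. Let $\Psi(\theta,Y)$ be the matrix with rows
\[
 \Big(\sqrt{1-\|y_i\|^2}\cos\theta_i,\ \sqrt{1-\|y_i\|^2}\sin\theta_i,\ y_i\Big),
 \qquad\theta_i:=\theta+\sum_{j<i}\phi_j(Y).
\]
Then $\Psi(\theta,Y)\in\V$ whenever $g(Y)=0$. Expanding the functions $\phi_i$ gives
\[
 g(Y)=\tfrac12\langle S,YY^\T\rangle+O(\|Y\|^4),\qquad
 S_{i,i+1}=S_{i+1,i}=\frac1{\sin\overline\phi_i},\quad
 S_{ii}=-\cot\overline\phi_{i-1}-\cot\overline\phi_i,
\]
where all other entries of $S$ are zero. The addition formulas give $S\overline U=0$. A null
vector of $S$ is determined by its first two entries. Hence $\ker S$ is the two-dimensional
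column space of $\overline U$, and the subspace $\{z\in\R^n\ |\ z_1=z_2=0\}$ is complementary
to it.

Suppose that $S$ is semidefinite. Every $X\in\Omega$ satisfies
$\langle S,X\rangle=\langle S,\overline U\,\overline U^\T\rangle=0$, so its range lies in
$\ker S$. Such a matrix is determined by its leading $2\times2$ block, which is prescribed.
Thus $\Omega$ is a single point, and Lemma \ref{ops}(a) applies.

Suppose that $S$ is indefinite. The restriction of $g$ to $\{Y\ |\ y_1=y_2=0\}$ then has a
nondegenerate and indefinite Hessian at the origin. By the Morse lemma \cite[Lemma 2.2]{Mil},
there are smooth local coordinates $(\xi,\eta)$ on this subspace, both of positive dimension,
in which
\[
 g=\|\xi\|^2-\|\eta\|^2 .
\]
Let $(U,X)\in\Sigma$ with $U$ near $\overline U$. After a rotation close to the identity,
$u_1$ and $u_2$ lie in $\R^2\times\{0\}$. Let $Y$ consist of the last $\kappa-2$ columns of
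$U$, and let $\vartheta_i\approx\overline\theta_i$ be the polar angle of the first two
coordinates of $u_i$. By \eqref{close} and $\sin\overline\phi_i\ne0$, we have
$\vartheta_{i+1}-\vartheta_i=\phi_i(Y)+O(\eps)$ for all $i$. Consequently
\[
 U=\Psi(\vartheta_1,Y)+O(\eps)\qquad{\rm and}\qquad g(Y)=O(\eps).
\]
Use (R2) to round the shorter of the vectors $\xi,\eta$ to the length of the longer one.
By (R1), this produces a rounding $\widehat Y$ of $Y$ with $g(\widehat Y)=0$, and
$\Psi(\vartheta_1,\widehat Y)$ is a rounding of $U$ in $\V$.
\end{proof}

{\bf (2) The graphs $K_{2,m}$.} The difficult points are now those where the two vertices of
the small class have parallel Gram vectors. Different components of $\V$ can meet there, and
the rounding has to choose between them.

\begin{proposition}\label{book}
Let $\kappa\ge3$, let $G=K_{2,m}$, and let the data be prescribed with $|a_{ij}|<1$. Then
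{\rm (H)} holds.
\end{proposition}
\begin{proof}
Let the edges be $1i$ and $2i$ for $i\ge3$. Fix $\overline U\in\V$, and let $(U,X)\in\Sigma$
with $U$ near $\overline U$.

\medskip\noindent
{\bf Case 1:} $\overline u_1\ne\pm\overline u_2$. Let $U'$ consist of the first two rows of
$U$, and let $X'$ be the leading $2\times2$ block of $X$. Both $U'U'^\T$ and $X'$ are close
to a fixed positive definite matrix. So the rows $v_1,v_2$ of $X'^{1/2}(U'U'^\T)^{-1/2}U'$
have Gram matrix $X'$ and differ from $u_1,u_2$ by $O(\eps)$.

Fix $i\ge3$. Choose $\alpha,\beta$ so that $d:=e_i-\alpha e_1-\beta e_2$ satisfies
$(Xd)_1=(Xd)_2=0$; these coefficients are bounded. The vector $w:=\alpha v_1+\beta v_2$ has
inner products $a_{1i},a_{2i}$ with $v_1,v_2$, and
\[
 r^2:=d^\T Xd=1-\|w\|^2 .
\]
Let $z$ be the projection of $U^\T d$ onto $\{v_1,v_2\}^\perp$, which is a nonzero space.
By \eqref{close}, the inner products of $U^\T d$ with $v_1$ and $v_2$ are $O(\eps)$. Thus
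$z=U^\T d+O(\eps)$ and $u_i=w+z+O(\eps)$. Moreover, $UU^\T\preceq X$ and \eqref{close} give
$0\le r^2-\|z\|^2=O(\eps)$. Round $z$ within $\{v_1,v_2\}^\perp$ to a vector $\widehat z$ of
norm $r$ by (R2), and put $v_i:=w+\widehat z$. Doing this for every $i\ge3$ gives a rounding
of $U$ in $\V$.

\medskip\noindent
{\bf Case 2:} $\overline u_1=\pm\overline u_2$. Changing the sign of the second row if
necessary, assume that $\overline u_1=\overline u_2$. Then $a_{1i}=a_{2i}=:a_i$. Let $g$ be
the unit vector along $u_1+u_2$. Write the component of $(u_1-u_2)/2$ orthogonal to $g$ as
$sh$, where $s\ge0$ is small and $h$ is a unit vector orthogonal to $g$. For $i\ge3$ put
$z_i:=\langle u_i,h\rangle$ and $\alpha_i(s):=a_i/\sqrt{1-s^2}$. From \eqref{close} we obtain
\begin{equation}\label{coords}
 u_{1,2}=\sqrt{1-s^2}\,g\pm sh+O(\eps),\qquad
 \langle u_i,g\rangle=\alpha_i(s)+O(\eps),\qquad s\|z\|=O(\eps).
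\end{equation}
Fix $\gamma\in(0,1/3)$ so small that $\alpha_i(3\gamma)^2+9\gamma^2<1$ for all $i$. We may
assume that $s\le\gamma$.

If $\|z\|>\gamma$, then $s=O(\eps)$. Put $v_1=v_2=g$. Let $v_i$ be $a_ig$ plus the component
of $u_i$ orthogonal to $g$, rescaled to length $\sqrt{1-a_i^2}>0$. Then $V\in\V$ and
$V=U+O(\eps)$.

If $\|z\|\le\gamma$, let $w_i$ be the unit vector along the component of $u_i$ orthogonal to
$g$ and $h$. The length of that component is bounded away from zero. Keeping $g,h,w_i$ fixed,
let $\Psi(s',z')$ be the matrix with rows
\[
 \sqrt{1-s'^2}\,g\pm s'h,\qquad
 \alpha_i(s')g+z_i'h+\sqrt{1-\alpha_i(s')^2-z_i'^2}\;w_i\quad(i\ge3).
\]
The first two derivatives of $\Psi$ are uniformly bounded for $|s'|,\|z'\|\le3\gamma$. Its
values lie in $\V$ when $s'=0$ or $z'=0$, and \eqref{coords} gives $U=\Psi(s,z)+O(\eps)$.
So we are done if $s\|z\|=0$. Otherwise put $\sigma:=s+\|z\|$, and choose the point
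$(\sigma,0)$ with probability $s/\sigma$ and the point $(0,\sigma z/\|z\|)$ with probability
$\|z\|/\sigma$. This random point has mean $(s,z)$ and variance
\[
 \sigma^2-s^2-\|z\|^2=2s\|z\|=O(\eps).
\]
By (R1), its image under $\Psi$ is a rounding of $U$ in $\V$.
\end{proof}

\section{Applications to the exact penalty}\label{sec3}

The bound \eqref{EB} is equivalent to exactness for all Lipschitz continuous objectives. One
direction is \cite[Theorem 3.1]{BP}, and the other follows by taking $f=-\dist(\cdot,\F)$.
Thus Theorem \ref{main1} is also a classification of exactness for that class of objectives.
The objective of Gao and Sun is smooth, and for smooth objectives the answer is different.

\subsection{Two counterexamples}\label{sub31}

We first record a sufficient condition for exactness and one for its failure. Both are
elementary consequences of Taylor's formula, and we claim no novelty for them.

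\begin{lemma}\label{tests}
{\bf (a)} If the data are feasible and {\rm (H)} holds, then the penalty is exact for every
$f\in C^2(\mathbb{S}^n)$.

\smallskip\noindent
{\bf (b)} Let $X_0\in\F$ and $D\in\mathbb{S}^n$ satisfy $\langle D,Y-X_0\rangle=0$ for all
$Y\in\F$ near $X_0$. Suppose that there are $X_t\in\Omega$ and $c>0$ such that, as
$t\downarrow0$,
\[
 X_t=X_0+O(t),\qquad\tau(X_t)=O(t^2),\qquad\langle D,X_t-X_0\rangle\ge c\,t .
\]
Then there is $C\in\mathbb{S}^n$ such that, for $f(X)=\frac12\|X-C\|^2$ and every $\rho>0$,
all solutions of \eqref{penalty} have rank greater than $\kappa$.
\end{lemma}
\begin{proof}
Let $f^*$ be the optimal value of \eqref{prob}.

\medskip\noindent
(a) Given $X\in\Omega$, choose $U$ with $(U,X)\in\Sigma$ and $\eps(U)=\tau(X)$. Let $V\in\V$
be a rounding of $U$. By (R1) and \eqref{close}, there is a constant $\overline\rho$ such that
\[
 f^*\le\Ex f(VV^\T)=f(UU^\T)+O(\eps)\le f(X)+\overline\rho\,\tau(X).
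\]
Hence $f(X)+\rho\,\tau(X)\ge f^*+(\rho-\overline\rho)\tau(X)$ on $\Omega$. For
$\rho>\overline\rho$, the two problems therefore have the same solutions.

\medskip\noindent
(b) For $C=X_0+sD$ we have $f(Y)-f(X_0)=\frac12\|Y-X_0\|^2-s\langle D,Y-X_0\rangle$. This is
nonnegative for $Y\in\F$ near $X_0$. It is also nonnegative on the rest of $\F$ if $s>0$ is
small. Thus $f^*=f(X_0)$. For any fixed $\rho$ and small $t$,
\[
 f(X_t)+\rho\,\tau(X_t)\le f^*-sct+O(t^2)<f^*,
\]
so no point of $\F$ solves \eqref{penalty}.
\end{proof}

In the following two examples $\kappa=3$, and $X_t$ is the Gram matrix of unit vectors
$x_i\in\R^4$ that depend smoothly on $t$. Their fourth coordinates are $O(t)$, so
$X_0\in\F$ and $\tau(X_t)=O(t^2)$.

\medskip

{\bf (1) The graph $K_{2,3}^+$.} Let $n=5$ and prescribe
\[
 X_{12}=X_{23}=X_{24}=0,\qquad X_{13}=X_{14}=X_{35}=X_{45}=1/\sqrt2 .
\]
These constraints are satisfied by $x_1=e_1$, $x_2=e_2$ and
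\[
 x_{3,4}=\frac{e_1\pm\cos t\,e_3+\sin t\,e_4}{\sqrt2},\qquad
 x_5=\cos^2t\,e_1+\sin t\cos t\,e_2+\sin t\,e_4 .
\]
Any $Y\in\F$ has Gram vectors $y_i\in\R^3$ with $y_1=e_1$ and $y_2=e_2$. Then $y_3$ and $y_4$
belong to $\{(e_1\pm e_3)/\sqrt2\}$. If they are equal, then $Y_{34}=1$. If they are
different, then $y_3+y_4=\sqrt2\,e_1$, which forces $y_5=e_1$ and $Y=X_0$. Since
$(X_0)_{34}=0$, the point $X_0$ is isolated in $\F$. On the other hand,
$(X_t)_{25}=\sin t\cos t$. So Lemma \ref{tests}(b) applies with $\langle D,X\rangle=X_{25}$.

Explicitly, let $C$ be $X_0$ with the entries $(2,5)$ and $(5,2)$ changed from $0$ to $1/2$.
Then $f(X_0)=1/4$, and $f\ge1$ on the rest of $\F$. However,
$f(X_t)+\rho\,\tau(X_t)=1/4-t+O(t^2)$ for every $\rho$.

\medskip

{\bf (2) The graph $K_{2,3}^\circ$.} Let $n=6$ and prescribe
\[
 X_{13}=X_{14}=X_{23}=X_{24}=X_{56}=0,\qquad X_{35}=X_{46}=1/\sqrt2 .
\]
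These constraints are satisfied by $x_1=e_1$, $x_2=e_2$ and
\[
 x_{3,4}=\cos t\,e_3\pm\sin t\,e_4,\qquad
 x_{5,6}=\frac{\pm\cos t\,e_1+\sin t\,e_2+\cos t\,e_3\pm\sin t\,e_4}{\sqrt2}.
\]
Let $Y\in\F$ be near $X_0$, with Gram vectors $y_i\in\R^3$. The vectors $y_3,y_4$ are close to
each other and orthogonal to the independent vectors $y_1,y_2$. Hence $y_3=y_4$. This unit
vector has inner product $1/\sqrt2$ with each of the orthonormal vectors $y_5,y_6$, so
$y_5+y_6=\sqrt2\,y_3$. It follows that $Y_{25}+Y_{26}=0$. On the other hand,
$(X_t)_{25}+(X_t)_{26}=\sqrt2\sin t$. So Lemma \ref{tests}(b) applies with
$\langle D,X\rangle=X_{25}+X_{26}$.

\subsection{The patterns with an exact penalty}\label{sub32}

The two examples are the only obstructions. The next theorem makes no assumption about
isolated vertices.

\begin{theorem}\label{main2}
For a graph $G$, the following statements are equivalent.
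\begin{description}
\item[(i)] Every block of $G$ is outerplanar, $K_4$, $K_{2,m}$ or $K_{1,1,m}$ for some $m$.
\item[(ii)] Neither $K_{2,3}^+$ nor $K_{2,3}^\circ$ is a minor of $G$.
\item[(iii)] The penalty is exact for every $\kappa$, all feasible bounds on $G$ and every
$f\in C^2(\mathbb{S}^n)$.
\item[(iv)] The penalty is exact for $\kappa=3$, all feasible bounds on $G$ and every
$f(X)=\frac12\|X-C\|^2$ with $C\in\mathbb{S}^n$.
\end{description}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Both excluded graphs are $2$-connected, so each could only be a minor of
a single block. Both contain $K_{2,3}$, so they are not minors of an outerplanar graph. Both
contain a cycle of length five, whereas $K_4$, $K_{2,m}$ and $K_{1,1,m}$ have no cycle longer
than four.

\medskip\noindent
(ii)$\Rightarrow$(i). A graph is outerplanar if and only if it contains no subdivision of
$K_4$ or $K_{2,3}$ \cite{CH}. Let $B$ be a block that is neither outerplanar nor $K_4$.
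Because $B$ is $2$-connected, every proper subset of at least two of its vertices has an
\emph{ear}: a path of length at least two with distinct ends in the subset and all other
vertices outside it.

A proper subdivision of $K_4$ contracts to $K_{2,3}^+$, so $B$ contains none. Nor does $B$
contain $K_4$ itself, since an ear could replace one of its edges. Thus $B$ contains a
subdivision of $K_{2,3}$. This must be $K_{2,3}$ itself, because $K_{2,3}^\circ$ is excluded.
Let $p,q$ be its two vertices of degree three, and let $S$ be the set of all their common
neighbors in $B$. Then $|S|\ge3$, and an edge inside $S$ would give $K_{2,3}^+$.

Suppose that $S\cup\{p,q\}$ has an ear. If both ends lie in $S$, we obtain a $K_{2,3}^+$
minor. If exactly one end lies in $S$, the ear can replace the edge joining its ends, and we
obtain a $K_{2,3}^\circ$ minor. If the ends are $p$ and $q$, the ear has length at least
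three by the definition of $S$, and we again obtain a $K_{2,3}^\circ$ minor. So $B$ has no
vertices outside $S\cup\{p,q\}$, and it is $K_{2,m}$ or $K_{1,1,m}$.

\medskip\noindent
(ii)$\Rightarrow$(iii). By Lemma \ref{tests}(a), it suffices to prove (H). For $\kappa\le2$,
the proof of Theorem \ref{main1}(a) gives (L). Let $\kappa\ge3$. By Lemmas \ref{active} and
\ref{ops}(d), we only need to consider prescribed data with $|a_{ij}|<1$ on a minor of $G$.
This minor satisfies (ii), and hence (i). A $2$-connected outerplanar graph is a cycle with
noncrossing chords, so it is built from cycles by clique sums. The graphs $K_4$ and
$K_{1,1,m}$ are chordal. Thus the minor is built by clique sums from complete graphs, cycles
and graphs $K_{2,m}$. Property (H) follows from Lemma \ref{ops}(a) and (b) and Propositions
\ref{cycle} and \ref{book}.

\medskip\noindent
(iii)$\Rightarrow$(iv) is immediate.

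\medskip\noindent
(iv)$\Rightarrow$(ii). Suppose that one of the two graphs, say $H$, is a minor of $G$. Then
$G$ has disjoint connected vertex sets $N_v$, one for each vertex $v$ of $H$, with an edge
between $N_v$ and $N_w$ whenever $vw$ is an edge of $H$. Prescribe the value $1$ on the edges
inside each $N_v$. For every edge $vw$ of $H$, prescribe the value from Subsection \ref{sub31}
on one edge between $N_v$ and $N_w$. Put the bounds $[-1,1]$ on all remaining edges.

Give the vector $x_v$ to every vertex of $N_v$, and give $e_1$ to all other vertices. This
defines $X_t\in\Omega$ with $\tau(X_t)=O(t^2)$. Choose one representative from each $N_v$.
The submatrix of any $Y\in\F$ on the representatives is feasible for the example. So Lemma
\ref{tests}(b) applies with $D$ supported on the representatives, and (iv) fails.
\end{proof}

\begin{corollary}\label{main3}
Fix $n$ and $\kappa$. If $\kappa\le2$ or $\kappa\ge n-1$, then the penalty is exact for every
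graph, all feasible bounds and every Lipschitz continuous $f$ on $\Omega$. If
$3\le\kappa\le n-2$, then there are feasible prescribed data and a matrix $C$ such that, for
$f(X)=\frac12\|X-C\|^2$, no solution of \eqref{penalty} is feasible for \eqref{prob}, whatever
the value of $\rho$.
\end{corollary}
\begin{proof}
In the first case \eqref{EB} holds by Theorem \ref{main1}(a) or Proposition \ref{corank}.
In the second case, start from example (1). Add $\kappa-3$ variables, and prescribe zero
correlations between each of them and the other $\kappa+1$ variables. Then add $n-\kappa-2$
unconstrained variables. Extend $X_t$ by giving new orthonormal vectors to the first group and
$e_1$ to the second. We still have $\tau(X_t)=O(t^2)$. The leading $5\times5$ block of every
$Y\in\F$ has rank at most three, so Lemma \ref{tests}(b) applies as before.
\end{proof}

\begin{remark}\label{rem31}
\rm {\bf (a)} For the graphs of Theorem \ref{main2}, the variance bound in the definition of a
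rounding gives $\dist(X,\F)\le c\sqrt{\tau(X)}$ on $\Omega$. By Theorem \ref{main1}(b), the
exponent $1/2$ is optimal for every $\kappa\ge3$, already for a $4$-cycle with $\kappa-2$
isolated vertices.

\medskip\noindent
{\bf (b)} A larger rank makes more patterns safe for smooth objectives. If $n\le\kappa$ and
$(U,X)\in\Sigma$, write $U=X^{1/2}K$, where $K$ has singular values in $[0,1]$. Replacing
these by random signs with the same means gives $V$ with $VV^\T=X$ and $\Ex V=U$. By Lemmas
\ref{active} and \ref{ops}(b), (H) therefore holds whenever every block has at most $\kappa$
vertices.

No fixed rank $\kappa\ge3$, however, is safe for all series-parallel graphs. In example (2),
add $\kappa-3$ variables that are required only to be uncorrelated with the variables $3$ and
$4$, and give them new orthonormal vectors. At rank $\kappa$ we still obtain $y_3=y_4$, and
the penalty fails as before.
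\end{remark}

\section{Conclusions}\label{sec4}

We have shown that the exactness of the rank penalty for correlation matrices does not survive
entrywise constraints, except when $\kappa\le2$ or $\kappa\ge n-1$. We have also identified
the patterns that are safe. For the Lipschitzian type error bound with prescribed entries and
$\kappa-2$ unconstrained variables, they are all graphs up to rank two, the class $\G_3$ at
rank three, and the chordal graphs from rank four on. For smooth objectives with arbitrary
bounds and ranks, they are the graphs with neither $K_{2,3}^+$ nor $K_{2,3}^\circ$ as a minor.

\medskip

Some questions remain. Theorem \ref{main2} treats rank three, and all ranks simultaneously,
but it does not list the safe graphs for a single fixed $\kappa\ge4$. Nor does it treat smooth
objectives when only prescribed values are allowed. Finally, our constants depend on the data,
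and we have not estimated the size of the penalty threshold.

\end{document}
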